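# Exact Limits of Visual Pursuit with Few Feature Points under Switched Gaussian Process Motion Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a camera can pursue a target that switches among $M$ motion profiles but shows only one or two feature points. The profiles are drawn from a squared exponential Gaussian Process and are known to the pursuer. The target stays in a bounded field and has dwell time $\tau$, the image noise is at most $\epsilon$, and the camera speed is unrestricted. First, if $\epsilon\le c\tau$ with $\tau\le1$ and $c$ small enough, one feature point almost surely gives any prescribed accuracy, for every $M$. Next, if $\epsilon\to0$ while $\epsilon/\tau\to\infty$, the best sustainable worst-case orientation error is almost surely $\pi(1-1/\kappa)$ in the limit of large fields. Here $\kappa=\lfloor m/(m-M+1)\rfloor$, with $m=3$ for one feature point, $m=5$ for two, and $\kappa=\infty$ if $M>m$. The lower bound comes from an explicit example that survives perturbation and applies even if the initial pose is known to any fixed tolerance.

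## 1. Introduction

Mobile robots often follow a moving object by tracking a few feature points in a camera image. On a small or partly hidden target, only one or two such points may be available. The missing part of the pose must then be inferred from a motion model.

Omainska, Yamauchi and Fujita (2022) study a target that switches among $M$ motion profiles, each modeled by a Gaussian Process (GP). Building on the Visual Motion Observer (Hatanaka et al., 2015), they prove an ultimate error bound that holds for arbitrary switching and shrinks as the gains grow. They assume at least four feature points, so the models are not needed to make the pose observable. We ask how far this assumption can be weakened, and how much accuracy is lost beyond that point.

Generic observability is classical for systems without inputs (Aeyels, 1981; Takens, 1981), with known inputs (Balde and Jouan, 1998; Gauthier and Kupka, 2001), and with unknown constants (Sontag, 2002). Closest to this paper, Busvelle and Gauthier (2003) show that one unknown function is generically identifiable from three outputs, but not from two. For switched systems, Tanwani and Liberzon (2010) and Khajenejad and Yong (2021) give conditions for recovering the mode. These works ask whether reconstruction is unique. To our knowledge, none determines the size of the error when uniqueness fails, or the noise level at which switching starts to hide the state.

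We show that the transition occurs when the noise $\epsilon$ is of the order of the dwell time $\tau$. For faster switching, the best sustainable orientation error is given in Table 1.

| | $M\le2$ | $M=3$ | $M=4$ | $M=5$ | $M\ge6$ |
|---|---|---|---|---|---|
| one feature point | $0$ | $2\pi/3$ | $\pi$ | $\pi$ | $\pi$ |
| two feature points | $0$ | $0$ | $\pi/2$ | $4\pi/5$ | $\pi$ |
| three, not collinear | $0$ | $0$ | $0$ | $0$ | $0$ |

*Table 1. The optimal error for almost all GP profiles, with vanishing noise, $\epsilon/\tau\to\infty$, large fields and unrestricted camera speed. The last row is ordinary triangulation.*

We contribute (i) a sharp bound on the number of motions that share the same feature trajectories, (ii) a control law that attains Table 1, (iii) a proof that one feature point suffices when $\epsilon\le c\tau$, and (iv) an example showing that no controller beats Table 1 when $\epsilon\ge C\tau$.

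Section 2 states the problem and Section 3 counts indistinguishable motions. Section 4 gives the control law, which Section 5 analyzes. Section 6 contains the example and the lower bound, and Section 7 concludes.

### Notation

A pose is $g=(p,R)\in SE(3)$. The rotation angle of $R^\top R'$ is $\angle(R,R')\in[0,\pi]$. For corresponding unit quaternions,
$$\angle(R,R')=2\arccos|\langle q,q'\rangle|. \tag{1}$$
The distance between poses is $\|p-p'\|+\angle(R,R')$. The elementary rotations are $R_x,R_y,R_z$, and $e_i$ is a standard basis vector. The upper density of $E\subset[0,\infty)$ is $\limsup_{T\to\infty}|E\cap[0,T]|/T$.

## 2. Problem Formulation

### 2.1 Switched Rigid Body Motion

The target and the camera move according to
$$\dot g_{wo}=g_{wo}\hat V_{s(t)}(g_{wo}),\qquad \dot g_{wc}=g_{wc}\hat V_{wc}. \tag{2}$$
The motion profiles are $V_\psi:SE(3)\to\mathbb R^6$, $\psi\in\Psi=\{1,\dots,M\}$. The unknown signal $s$ is piecewise constant, with switches at least $\tau>0$ apart. The target stays in $\mathcal X=D\times SO(3)$, where the field $D\subset\mathbb R^3$ is a closed ball. As in Omainska et al. (2022), the input $V_{wc}$ is not constrained.

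**Assumption 1.** The $6M$ components of the profiles are independent centered GPs with kernels
$$\sigma_\psi^2\exp\!\big(-\tfrac12(\mathsf x-\mathsf x')^\top\Lambda_\psi(\mathsf x-\mathsf x')\big),\qquad \sigma_\psi>0,\ \Lambda_\psi\succ0,$$
where $\mathsf x\in\mathbb R^{12}$ lists the entries of $p$ and $R$.

Using matrix entries avoids the discontinuity of the axis-angle form; see Omainska et al. (2023) for kernels on $SE(3)$. All probabilities below refer to the draw of the profiles. Switching and noise are treated in the worst case.

### 2.2 Visual Measurements

The target carries $n_f$ feature points $p_{oi}$. We choose its frame so that $p_{o1}=0$ and, if $n_f\ge2$, $p_{o2}$ is a positive multiple of $e_3$. If $n_f\ge3$, the points are assumed not collinear. The map
$$h(g)=(p+Rp_{oi})_{i=1}^{n_f}$$
is a submersion onto a manifold of dimension $m=3,5,6$ for $n_f=1$, $n_f=2$, $n_f\ge3$, respectively. In the last case it is injective.

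In camera coordinates, the projection and the field of view are
$$\mathrm{pr}(x_c,y_c,z_c)=\frac{\lambda}{y_c}(x_c,z_c),\qquad \mathcal C=\{y_c\ge c_0(1+|x_c|+|z_c|)\},$$
with arbitrary $\lambda,c_0>0$. The set $\mathcal C$ is convex, and $\mathrm{pr}$ is Lipschitz on it.

**Assumption 2.** The reading of a feature in $\mathcal C$ is within $\epsilon$ of its projection. The reading of any other feature is arbitrary. At the desired relative pose $g_d$, all features lie in the interior of $\mathcal C$.

Both assumptions are in force throughout.

### 2.3 Pursuit Error

A *controller* chooses a frame period $\Delta>0$. After each frame, it chooses the camera velocity until the next frame as a deterministic function of the past readings. It knows its own pose, the profiles, $D$, $\epsilon$ and $\tau$. A *run* consists of a target motion and readings that satisfy the conditions above.

Let $e_p(t)$ and $\theta(t)$ be the position distance and the angle between $g_{wc}g_d$ and $g_{wo}$. Both vanish exactly when the relative pose is $g_d$.

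The *sustainable error* $\Theta(D,\epsilon,\tau)$ is the infimum of all $\vartheta\ge0$ with the following property: for every $\beta>0$, some controller ensures in every run that $\{t:\theta(t)>\vartheta\}$ has upper density at most $\beta$. Theorem 3(b) explains why short excursions are allowed.

Finally, define
$$\kappa=\begin{cases}\lfloor m/(m-M+1)\rfloor,& n_f\le2,\ M\le m,\\ \infty,& n_f\le2,\ M>m,\\ 1,& n_f\ge3,\end{cases}\qquad \theta^*=\pi\Big(1-\frac1\kappa\Big). \tag{3}$$

## 3. Preliminaries: Indistinguishable Motions

### 3.1 Gaussian Process Profiles

Write $F_\psi(g)=g\hat V_\psi(g)$. For $w$ in the probability simplex $W\subset\mathbb R^M$, let $F_w=\sum_\psi w_\psi F_\psi$. A *relaxed motion* is a solution of $\dot g=F_{w(t)}(g)$ with measurable weights $w(t)\in W$.

Every sequence of switched motions $[0,1]\to\mathcal X$ has a subsequence that converges uniformly to a relaxed motion. This follows from the Arzelà–Ascoli theorem and weak-* compactness of the mode indicators.

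The profiles are almost surely smooth, and their law has *full support*: every $C^r$ neighborhood, on a compact set, of a smooth tuple has positive probability. Indeed, after a linear change of variables each component is
$$\sigma e^{-\|\mathsf x\|^2/2}\sum_\alpha\xi_\alpha\mathsf x^\alpha/\sqrt{\alpha!}$$
with independent standard normal $\xi_\alpha$. The series converges locally in $C^r$, and polynomials are dense in $C^r$.

Fix $k$ charts of $SE(3)$ with disjoint domains, and let $\mathbf x=(x_1,\dots,x_k)$ contain one point from each. The *jet* $J_r(\mathbf x)$ lists $\mathbf x$ and all derivatives of order at most $r$ of all $F_\psi$ at these points. It lies in
$$\mathcal J_r=\mathcal J_{r-1}\times\mathbb R^{d_r},\qquad \mathcal J_{-1}=\mathbb R^{6k},$$
where $d_r$ counts the derivatives of order exactly $r$. For weights $\mathbf w\in W^k$, the velocities $v_j=F_{w_j}(x_j)$ are polynomial functions on $\mathcal J_r\times W^k$.

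We use the following facts on semialgebraic sets (Bochnak et al., 1998). They are closed under projection, and the dimensions of base and fibers add when the fiber dimension is constant. They can be partitioned into finitely many smooth semialgebraic manifolds on which a given projection has constant rank and a given semialgebraic family has constant fiber dimension. The tangent bundles of these manifolds are semialgebraic.

**Lemma 1.** Fix the charts and $r\ge0$.

(a) If $\Sigma\subset\mathcal J_r$ is semialgebraic of codimension greater than $6k$, then almost surely $J_r(\mathbf x)\notin\Sigma$ for all $\mathbf x$.

(b) Let $S\subset\mathcal J_r\times W^k$ be semialgebraic. Suppose that all $v_j\neq0$ on $S$, and that every fiber of $S$ over $\mathcal J_{r-1}$ has dimension less than $d_r$. Then almost surely, for all $k$-tuples of relaxed motions in the charts, $(J_r(\mathbf x(t)),\mathbf w(t))\in S$ holds only on a null set of times.

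*Proof:* (a) Fix $\mathbf x_0$, and let $\xi$ be the part of $J_r(\mathbf x_0)$ other than $\mathbf x_0$. This Gaussian vector has full support, so it has a density. By Gaussian regression, the corresponding part of $J_r(\mathbf x)$ is $G(\mathbf x)+H(\mathbf x)\xi$. Here $G$ is smooth and independent of $\xi$, and $H$ is smooth and deterministic with $H(\mathbf x_0)=I$.

Condition on $G$ and restrict to a neighborhood where $H$ is invertible. The values of $\xi$ for which the jet meets $\Sigma$ lie in a smooth image of a subset of $\Sigma$. Since $\dim\Sigma<\dim\xi$, they form a null set. Countably many such neighborhoods cover all $\mathbf x$.

(b) We construct deterministic sets $S_l\subset\mathcal J_l\times W^k$, $l\ge r$, that satisfy the same hypotheses, starting from $S_r=S$. Let $\Sigma_l$ be the projection of $S_l$ to $\mathcal J_l$. Partition it into manifolds $\Gamma$ such that

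- the fiber of $S_l$ over $J\in\Gamma$ has constant dimension $n_1$;
- the projection $\Gamma\to\mathcal J_{l-1}$ has constant rank, with kernel dimension $n_2$.

The fibers of this projection have dimension $n_2$, so the hypothesis gives $n_1+n_2<d_l$.

For $J'\in\mathcal J_{l+1}$ above $J\in\mathcal J_l$, let $\dot J(J',\mathbf w)$ be the derivative of $J$ given by the chain rule with $\dot x_j=v_j$. Define $S_{l+1}$ by the conditions
$$(J,\mathbf w)\in S_l,\qquad \dot J(J',\mathbf w)\in T_J\Gamma,$$
where $\Gamma$ is the piece containing $J$.

Fix $(J,\mathbf w)\in S_l$. This determines the $\mathcal J_{l-1}$ part of $\dot J$. Tangency therefore confines the remaining part to an affine subspace of $\mathbb R^{d_l}$ of dimension $n_2$, or is impossible. That remaining part is a linear function of the derivatives of order $l+1$. The function is onto, because for $v\ne0$ the operator $\partial_v$ maps homogeneous polynomials of degree $l+1$ onto those of degree $l$.

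Hence the fiber of $S_{l+1}$ over $J$ has dimension at most
$$n_1+(d_{l+1}-d_l+n_2)<d_{l+1},$$
which completes the induction. Since $S_{l+1}$ lies above $\Sigma_l$, we also get $\operatorname{codim}\Sigma_{l+1}\ge\operatorname{codim}\Sigma_l+1$. As $\operatorname{codim}\Sigma_r\ge1$, part (a) shows that almost surely no jet lies in $\Sigma_{r+6k}$.

Along relaxed motions, $J_l(\mathbf x(t))$ is locally Lipschitz, with derivative $\dot J$ almost everywhere. If it lies in $\Gamma$ on a set $E$ of times, its derivative is tangent to $\Gamma$ at every non-isolated point of $E$ where it exists. Thus almost every time spent in $S_l$ is also spent in $S_{l+1}$. No time is spent in $S_{r+6k}$, which proves the claim. ∎

Differentiating relations on sets of positive measure and counting conditions on jets is an idea used for singular trajectories by Chitour et al. (2008).

### 3.2 Number of Indistinguishable Motions

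**Lemma 2.** Let $\kappa<\infty$. Almost surely, there are no $\kappa+1$ relaxed motions on an interval of positive length that have the same value of $h$ at all times and are pairwise distinct at some time.

*Proof:* The case $n_f\ge3$ is trivial. Otherwise put $k=\kappa+1$. Then (3) gives
$$(k-1)m>k(M-1),\qquad m>M-1. \tag{4}$$
On a shorter interval, the motions stay in disjoint charts whose first $m$ coordinates $y$ are a common chart of the image of $h$, composed with $h$. Countably many such tuples of charts suffice, so we fix one. Let a superscript $y$ denote the first $m$ components. Then $v_1^y=\dots=v_k^y$ almost everywhere. We split the times into three classes.

*All $v_j\ne0$.* For fixed weights, these are $(k-1)m$ independent linear equations on the values of the fields. The weights have $k(M-1)$ degrees of freedom. By (4), Lemma 1(b) applies with $r=0$.

*Some $v_i=0$ and some $v_j\neq0$.* Then $v_j^y=0$. These are $m$ equations, while $w_j$ has $M-1<m$ degrees of freedom. Lemma 1(b) applies to the single motion $x_j$.

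*All $v_j=0$.* Add the equations $y_1=\dots=y_k$ and eliminate the weights. The jet then lies in a set of codimension at least $6k+(k-1)m-k(M-1)>6k$, which Lemma 1(a) excludes.

All three classes are null, a contradiction. ∎

**Remark 1.** The number $\lfloor m/(m-M+1)\rfloor$ is the classical bound on the multiplicity of a generic map from dimension $M-1$ to dimension $m$ (Golubitsky and Guillemin, 1973). Lemma 2 extends it to the infinite-dimensional family of relaxed motions. For $M=2$, uniqueness at $m=3$ agrees with Busvelle and Gauthier (2003).

A relaxed motion records only average velocities. If the feature velocities of the individual active modes also match, no ambiguity remains.

**Lemma 3.** For every $M$, the following holds almost surely. Let $x,x'$ be relaxed motions on an interval of positive length, with $h(x)=h(x')$. Suppose that at almost every time their weights $w,w'$ are the marginals of a probability distribution $\mu$ on $\Psi^2$ such that
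$$\mu_{\psi\phi}>0\ \Longrightarrow\ dh\,F_\psi(x)=dh\,F_\phi(x'). \tag{5}$$
Then $x=x'$.

*Proof:* Suppose not, and choose two charts as in Lemma 2. There are finitely many possible supports of $\mu$, so we fix one. Let $\ell\ge1$ be the rank of the vectors $(e_\psi,-e_\phi)\in\mathbb R^{2M}$ indexed by this support.

Condition (5) consists of $m\ell$ independent linear equations on the values of the fields. The pair $(w,w')$ lies in the convex hull of the vectors $(e_\psi,e_\phi)$. These also have rank $\ell$ and lie in a hyperplane that misses the origin, so the hull has dimension $\ell-1$. Let $v,v'$ be the two velocities.

*Both are nonzero.* Since $m\ell>\ell-1$, Lemma 1(b) applies with $r=0$.

*Exactly one is zero, say $v'=0$.* Differentiate (5). At almost every such time, $DF_\psi^y(x)\,v=0$ for all $\psi$ in the support of $w$. If this support has $a$ elements, these are $ma$ independent equations on the first derivatives, while $w$ has $a-1$ degrees of freedom. Lemma 1(b) applies with $k=r=1$.

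*Both are zero.* Consider the equations $y=y'$, (5) and $v=0$, together with the last $6-m$ components of $v'=0$. For fixed weights they are independent, because $(w,0)$ has coordinate sum $1$ while each $(e_\psi,-e_\phi)$ has sum $0$. There are $12+m\ell$ of them. Eliminating the weights leaves codimension at least $12+m\ell-(\ell-1)>12$, so Lemma 1(a) applies.

Again all classes of times are null, a contradiction. ∎

## 4. Online Control Law

### 4.1 Depth from Camera Motion

Fix $D$ and an accuracy $\eta>0$. The camera alternates between a *base pose* and its shift by a baseline $b$ along its own $x_c$ axis.

By Assumption 2, we can choose $b\in(0,\eta/2)$ with the following property. If $\|h(g)-h(\bar g)\|\le b$, then all features of $g$ are in view from the base pose $\bar gg_d^{-1}$ and from its shift. There is also a distant base pose from which, as from its shift, the features of all poses in $\mathcal X$ are in view.

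A point of depth $y_c$ has disparity $\lambda b/y_c$ between the two views. In both situations the depths are bounded, and the features move by $O(\Delta)$ between frames. Thus, for $\epsilon\le\Delta$ and small $\Delta$, two consecutive frames determine $h(g_{wo})$ up to an error $C_1\Delta$.

### 4.2 Pose Estimation

We use a set-membership estimator.

**Algorithm 1.** Start with the distant base pose. For $t_l=2l\Delta$, $l=1,2,\dots$:

1. Take images at $t_l-\Delta$ from the base pose and at $t_l$ from its shift, and triangulate the features. If $t_l<1$, skip the remaining steps.
2. Call a switched motion $[t_l-1,t_l]\to\mathcal X$ a *candidate* if it agrees within $C_1\Delta$ with all triangulations in this window. Let $\mathcal G_l$ be the set of final poses of the candidates.
3. Pick $g_1\in\mathcal G_l$. Among the poses $\bar g$ with $h(\bar g)=h(g_1)$, let $\bar g_l$ minimize $\sup_{g\in\mathcal G_l}\angle(\bar R,R)$.
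4. Set the base pose to $\bar g_lg_d^{-1}$.

Each camera move occupies the first fraction $\beta\in(0,1)$ of a frame period. During the move, $g_{wc}g_d$ follows a straight line in position and a shortest geodesic in orientation. The *dwell-time version* of the algorithm admits only candidates with dwell time $\tau$.

**Lemma 4.** There are $C_2,\Delta_0>0$, independent of $\tau$ and $\beta$, such that both versions have the following properties when $\epsilon\le\Delta\le\Delta_0$. The true motion is always a candidate. The feature curves $h(g(\cdot))$ of any two candidates differ by at most $C_2\Delta$. Moreover, $e_p(t)\le\eta$ for $t\ge2$.

*Proof:* As long as the features have been in view at every frame used, the true motion is a candidate. Every time in the window is within $2\Delta$ of a triangulation, and speeds are bounded on $\mathcal X$. This gives $C_2$.

By step 3, $\|h(\bar g_l)-h(g_{wo}(t))\|=O(\Delta)$ on $[t_l,t_{l+1}]$. For small $\Delta$ this is at most $b$, so the features are in view at the next two frames, and induction applies. Since $p_{o1}=0$, both ends of each move after time 2 have position error at most $b+O(\Delta)\le\eta$. So does the segment between them. ∎

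## 5. Stability Analysis

### 5.1 Bound for Arbitrary Switching

We use the zone theorem of Jiang and Polyanskii (2017), in the form of Ortega-Moreno (2021, Theorem 1.3). For any unit vectors $q_1,\dots,q_k$ in a real Hilbert space, there is a unit vector $q$ with
$$|\langle q,q_j\rangle|\ge\sin\frac{\pi}{2k}\quad\text{for all }j. \tag{6}$$

**Theorem 1.** Almost surely, for every $D$ and $\eta>0$ there is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, $\tau>0$ and $\beta\in(0,1)$, Algorithm 1 with $\Delta=\epsilon_0$ ensures in every run that
$$e_p(t)\le\eta,\qquad\theta(t)\le\theta^*+\eta\qquad(t\ge2).$$
If $1<\kappa<\infty$, the second bound is asserted only outside the camera moves, which occupy a fraction $\beta$ of the time.

*Proof:* By Lemma 4, only the angle needs attention, and we may assume $\kappa<\infty$.

There is $\delta>0$ with the following property: among any $\kappa+1$ switched motions $[0,1]\to\mathcal X$ whose feature curves are pairwise within $\delta$, two end at distance less than $\eta/4$. Otherwise, a limit as $\delta\to0$ would contradict Lemma 2.

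Take $\Delta\le\min(\Delta_0,\delta/C_2)$. A maximal $\eta/4$-separated subset $\{g_1,\dots,g_k\}$ of $\mathcal G_l$ containing $g_1$ then has $k\le\kappa$ elements. Consider the orientations allowed in step 3.

- If $n_f=1$, all orientations are allowed. Apply (6) in $\mathbb R^4$ to the quaternions of $R_1,\dots,R_k$.
- If $n_f=2$, the allowed orientations are $R_1R_z(\gamma)$, $\gamma\in\mathbb R$. Their quaternions form the unit circle of a plane. Since $\|h(g_j)-h(g_1)\|\le C_2\Delta$, each $R_j$ is within $O(\Delta)$ of an allowed orientation. Apply (6) in that plane.
- If $n_f\ge3$, then $k=1$ and $\bar g_l=g_1$.

By (1), in each case $\bar g_l$ is within angle $\pi(1-1/k)+\eta/4+O(\Delta)$ of every pose in $\mathcal G_l$, including the true one. The target turns by $O(\Delta)$ before the next update. This proves the bound outside the moves for small $\Delta$.

If $\kappa=1$, both ends of a move are within angle $\eta/4+O(\Delta)$ of the target. The whole geodesic is then within $\eta/2+O(\Delta)$. ∎

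### 5.2 Bound for Noise below the Dwell Time

**Theorem 2.** Let $M$ and $n_f\ge1$ be arbitrary. Almost surely, for every $D$ and $\eta>0$ there is $c>0$ with the following property. If $\tau\le1$ and $\epsilon\le c\tau$, the dwell-time version of Algorithm 1 with $\Delta=c\tau$ ensures in every run that
$$e_p(t)\le\eta,\qquad\theta(t)\le\eta\qquad\text{for all }t\ge2.$$

*Proof:* We claim that there is $\delta>0$, independent of $\tau\le1$, with the following property. Two motions $[0,1]\to\mathcal X$ with dwell time $\tau$, whose feature curves are within $\delta\tau$, end at distance less than $\eta/4$.

For two such motions $g,g'$, put $f=h(g)-h(g')$. The derivative $\dot f$ has at most $4/\tau$ jumps. Between the jumps, $\dot f$ and $\ddot f$ are bounded independently of $\tau$. Integration by parts on each piece gives
$$\int_0^1\|\dot f\|^2dt\le\frac{C_3}{\tau}\|f\|_\infty\le C_3\delta.$$
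Let $\mu_{\psi\phi}(t)$ be the indicator that the active modes are $\psi$ and $\phi$. The last inequality reads
$$\int_0^1\sum_{\psi,\phi}\mu_{\psi\phi}\,\|dh\,F_\psi(g)-dh\,F_\phi(g')\|^2dt\le C_3\delta. \tag{7}$$

If the claim fails, take counterexamples with $\delta\to0$. Along a subsequence, the motions converge uniformly and $\mu$ converges weak-*. The limits are relaxed motions with equal feature curves and distinct endpoints, and their weights are the marginals of the limiting $\mu$. By (7) they satisfy (5). This contradicts Lemma 3.

Now take $c\le\min(\Delta_0,\delta/C_2)$. By Lemma 4, $\mathcal G_l$ contains the true pose and has diameter at most $\eta/4$. After decreasing $c$ if necessary, we conclude as in the case $\kappa=1$ of Theorem 1. ∎

## 6. Example and Lower Bound

We construct $k\le\kappa$ motions that start arbitrarily close together, always have the same feature positions, and end at prescribed orientations. The construction must survive perturbation of the profiles. The difficulty is that the equations matching the features degenerate when the motions are close together. We remove this degeneracy by divided differences, as Marar and Mond (1989) do for multiple points of maps.

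### 6.1 Setup

Let $n_f\le2$, fix an integer $2\le k\le\kappa$, and choose angles $0=\gamma_1<\dots<\gamma_k<2\pi$. Let $p_0$ be the center of $D$ and $2r_0$ its radius. We use the chart
$$p=p_0+r_0(y_1,y_2,y_3),\qquad R=R_x(\alpha_1)R_y(\alpha_2)R_z(z),$$
with $|\alpha_i|<1$ and $z$ in an open interval of length less than $2\pi$ that contains $[0,\gamma_k]$.

For $n_f=1$ put $\zeta=(\alpha_1,\alpha_2)$. For $n_f=2$ put $(y_4,y_5)=(\alpha_1,\alpha_2)$ and omit $\zeta$. In both cases $x=(y,z,\zeta)$, and $h$ depends only on $y\in\mathbb R^m$. Let $K\subset\mathcal X$ be a compact box in this chart whose interior contains all points $(ae_1,z,0)$ with $a\in[0,1]$ and $z\in[0,\gamma_k]$.

Parametrize the weights by $u\in\mathbb R^{M-1}$, with $w_\psi=1/M+u_\psi$ for $\psi<M$. Specifying $M$ vector fields is then the same as specifying a field $F(x,u)=F_w(x)$ that is affine in $u$. The nominal field is
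$$\begin{aligned}\dot y&=A(y)+B(z)u,\\ \dot z&=\omega(y_1,z):=(1-y_1)z-\Pi\,\partial_z\Pi,\\ \dot\zeta&=k(1-2y_1)\zeta,\end{aligned} \tag{8}$$
where
$$A(y)=\big(y_1(1-y_1),\,(1-2y_1)y_2,\dots,(1-2y_1)y_m\big),\qquad \Pi=\prod_{j=1}^k(z-y_1\gamma_j).$$

If $M>m$, let $B(z)u$ consist of the first $m$ entries of $u$. If $M\le m$, put $\nu=m-M+1$. The condition $k\le\kappa$ means $(k-1)\nu\le M-1$. So $u$ contains disjoint blocks $u^{(1)},\dots,u^{(k-1)}\in\mathbb R^\nu$, and we set
$$B(z)u=\Big(u,\ \sum_{l=1}^{k-1}z^lu^{(l)}\Big)\in\mathbb R^m. \tag{9}$$

**Lemma 5.** Let $\eta'>0$. Any fields sufficiently $C^k$-close to (8) on $K$ have relaxed motions $x_1,\dots,x_k$, defined for all $t\in\mathbb R$ and staying in a compact subset of the interior of $K$, such that:

(a) $h(x_1)=\dots=h(x_k)$, and all weights are continuous and at least $1/(2M)$;

(b) as $t\to-\infty$, all $x_j$ converge to the same pose $g_0$;

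(c) as $t\to+\infty$, $x_j$ converges to a point within $\eta'$ of $(e_1,\gamma_j,0)$, and $DF_{w_j(t)}(x_j(t))$ converges to a Hurwitz matrix.

*Proof:* Let $\mathcal P$ be the space of polynomials in $z$ of degree less than $k$. For nodes $\mathbf z=(z_1,\dots,z_k)$, possibly repeated, let $I_{\mathbf z}\Phi\in\mathcal P$ be the Hermite interpolant of a function $\Phi$. It is symmetric in the nodes.

By the Hermite–Genocchi formula (de Boor, 2005), a divided difference of order $l$ is an integral of $\Phi^{(l)}$ over convex combinations of the nodes. Hence a $C^k$-small change of $\Phi$, jointly in $z$ and any parameters, causes a $C^1$-small change of $I_{\mathbf z}\Phi$ as a function of the nodes and parameters.

*Step 1: matching the features.* We seek motions $x_j=(y,z_j,Z(z_j))$ with inputs $u_j=U(z_j)$, where $Z\in\mathcal P^{5-m}$ and $U\in\mathcal P^{M-1}$. The joint state is $X=(y,\mathbf z,Z)$. We work in a small compact neighborhood of the segment
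$$X_a=(ae_1,\,(a\gamma_1,\dots,a\gamma_k),\,0),\qquad 0\le a\le1.$$
Put $\Phi(z)=F\big((y,z,Z(z)),U(z)\big)$, and require that the polynomial $I_{\mathbf z}\Phi^y$ be constant. This is a linear system
$$L(X)U=N(X) \tag{10}$$
of $(k-1)m$ equations. For (8), we have $N=0$, and $LU$ is the nonconstant part of $I_{\mathbf z}(BU)$.

This nominal map $L$ is onto for every $\mathbf z$. That is clear if $M>m$. Otherwise, given $(P,Q)\in\mathcal P^{M-1}\times\mathcal P^\nu$, take $U=P+u$ with $u$ constant. By (9),
$$I_{\mathbf z}(BU)=\Big(P+u,\ I_{\mathbf z}\Big(\sum_lz^lP^{(l)}\Big)+\sum_{l=1}^{k-1}z^lu^{(l)}\Big).$$
The blocks $u^{(l)}$ can be chosen so that this equals $(P,Q)$ up to a constant.

For nearby fields, $L$ is therefore still onto. Using the pseudo-inverse, $U(X)=L(X)^\dagger N(X)$ is a $C^1$-small solution of (10), symmetric in the nodes.

*Step 2: the joint system.* With this $U$, consider
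$$\dot y=I_{\mathbf z}\Phi^y,\qquad \dot z_j=\Phi^z(z_j),\qquad \dot Z=I_{\mathbf z}\big(\Phi^\zeta-Z'\Phi^z\big). \tag{11}$$
Along a solution, $\dot y=\Phi^y(z_j)$ and $\frac{d}{dt}Z(z_j)=\Phi^\zeta(z_j)$ for every $j$. Since $U$ is small, the $x_j$ are relaxed motions that satisfy (a).

System (11) is $C^1$-close to its nominal form
$$\dot y=A(y),\qquad\dot z_j=\omega(y_1,z_j),\qquad\dot Z=k(1-2y_1)Z-I_{\mathbf z}(Z'\omega).$$
The nominal form has the solution $X_{a(t)}$ with $\dot a=a(1-a)$, which runs from $X_0$ to $X_1$. Its linearizations at these two equilibria are block triangular.

- At $X_0$, the $y$ and $\mathbf z$ blocks are identities. Since $\omega(0,z)=z-kz^{2k-1}$, the last block is $Z\mapsto kZ-zZ'$, with eigenvalues $1,\dots,k$. So $X_0$ is a hyperbolic source.
- At $X_1$, the $y$ block is $-I$, and $z_j$ has eigenvalue $-(\partial_z\Pi(1,\gamma_j))^2<0$. Since $\omega(1,\cdot)$ vanishes at the distinct nodes $\gamma_j$, the last block is $-kI$. So $X_1$ is a hyperbolic sink.

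*Step 3: perturbation.* The source and the sink persist under $C^1$-small perturbations, with uniform local basins in backward and forward time, respectively. The nominal orbit through $X_{1/2}$ reaches both basins in finite time. So does the perturbed orbit, which therefore connects the perturbed source to the perturbed sink.

The perturbed source is the only equilibrium near $X_0$, and (11) commutes with permutations of the nodes. Its nodes are therefore all equal, which proves (b).

The Jacobian of (8) at $(e_1,\gamma_j,0)$ with $u=0$ is triangular with negative diagonal. This gives (c) by continuity. ∎

The next lemma is an averaging argument on an infinite horizon.

**Lemma 6.** Let $x$ be any time shift of one of these motions. There are $C_4,\tau_0>0$ such that, for every $\tau\le\tau_0$, some switched motion $\tilde x$ in $K$ with dwell time $\tau$ satisfies $\tilde x(0)=x(0)$ and $\|\tilde x(t)-x(t)\|\le C_4\tau$ for all $t\ge0$.

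*Proof:* Divide time into periods of length $2M\tau$. In each period activate the modes in order, giving mode $\psi$ a duration equal to the integral of $w_\psi$ over that period. By Lemma 5(a), each duration is at least $\tau$.

Let $\chi_\psi$ be the mode indicators and $\Omega_\psi(t)=\int_0^t(\chi_\psi-w_\psi)$, so that $|\Omega_\psi|\le2M\tau$. Put
$$e=\tilde x-x-\sum_\psi\Omega_\psi F_\psi(\tilde x).$$
While $\tilde x\in K$, differentiation gives
$$\dot e=F_w(\tilde x)-F_w(x)+O(\tau)=DF_w(x)\,e+O(\|e\|^2+\tau),\qquad e(0)=0.$$
The matrix $DF_w(x)$ is bounded and converges to a Hurwitz matrix. Its transition matrix therefore decays exponentially, uniformly in the initial time. Variation of constants gives
$$\sup_{[0,t]}\|e\|\le C_5\big(\tau+\sup_{[0,t]}\|e\|^2\big),$$
with $C_5$ independent of $t$. For small $\tau$, continuity yields $\|e\|\le2C_5\tau$. In particular, $\tilde x$ never leaves $K$. ∎

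### 6.2 Results

**Theorem 3.** Let $2\le k\le\kappa$ be an integer and $\eta>0$. Each statement below holds with positive probability for every ball $D$. Almost surely, both hold for all sufficiently large balls centered at the origin.

(a) There is a pose $g_0$ such that for every $\rho>0$ there are $C,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $\epsilon\ge C\tau$, every controller has a run in which the target starts within $\rho$ of $g_0$ and
$$\theta(t)\ge\pi(1-1/k)-\eta$$
on a set of times of upper density at least $1/k$.

(b) For every $T>0$ there are $C,\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $\epsilon\ge C\tau$, every controller has a run with $\theta(t)\ge\pi-\eta$ at some time $t\ge T$.

*Proof:* By full support, the hypothesis of Lemma 5 has positive probability for every $D$. Translations of $p$ preserve the form of (2) and the law of the profiles. A stationary Gaussian family whose covariances tend to zero under the shift is mixing, hence ergodic (Maruyama, 1949). Thus, almost surely, the hypothesis holds in some translate of $D$, and every sufficiently large ball contains this translate. It remains to derive (a) and (b) from Lemma 5, with $\eta'$ small in terms of $\eta$.

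Shift the motions $x_j$ by a common time, and let $\tilde x_j$ be their approximations from Lemma 6. We define the readings as follows. Express the common feature positions $h(x_1(t))$ in the current camera frame, replace each by its nearest point in $\mathcal C$, and apply $\mathrm{pr}$.

This map is Lipschitz, uniformly in the camera pose, and it is the true projection on $\mathcal C$. For $\epsilon\ge C\tau$, the readings therefore satisfy Assumption 2 for each of the $k$ targets $\tilde x_j$. By induction over the frames, the controller produces the same camera path in all $k$ runs.

Let $q(t)$ be a continuous quaternion lift of the orientation of $g_{wc}g_d$. Lift the orientation of $\tilde x_j$ continuously to $q_j(t)$ through the chart, so that $\alpha_1=\alpha_2=0$ corresponds to $(\cos\frac z2,0,0,\sin\frac z2)$.

(a) Take $\gamma_j=2\pi(j-1)/k$. By Lemma 5(b), we can shift time so that all motions start within $\rho$ of $g_0$. For large $t$, the $q_j(t)$ are within $O(\eta'+\tau)$ of unit vectors that span $k$ equally spaced lines in one plane. Hence
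$$\min_j|\langle q(t),q_j(t)\rangle|\le\sin\frac\pi{2k}+O(\eta'+\tau).$$
By (1), at every large time at least one run has $\theta(t)\ge\pi(1-1/k)-\eta$. Upper density is subadditive, so one run does so with upper density at least $1/k$.

(b) Use two motions, with $\gamma_2=2\pi-\eta'$. Shift time and decrease $\tau_0$ so that $\|q_1(T)-q_2(T)\|\le\eta'$. At a later time $T'$, we have $\|q_1(T')+q_2(T')\|\le C_6\eta'$ for an absolute constant $C_6\ge1$.

Suppose that $|\langle q,q_j\rangle|>C_6\eta'$ throughout $[T,T']$ for $j=1,2$. The two inner products then have equal signs at $T$ and opposite signs at $T'$, although neither changes sign. This is impossible, and (1) gives the claim. ∎

**Corollary 1.** Almost surely, the following hold for all sequences $(\epsilon_l,\tau_l)\to(0,0)$.

(i) If $\epsilon_l/\tau_l\to0$, then $\Theta(D,\epsilon_l,\tau_l)\to0$ for every $D$.

(ii) If $\epsilon_l/\tau_l\to\infty$, then
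$$\sup_D\,\liminf_{l\to\infty}\Theta(D,\epsilon_l,\tau_l)=\sup_D\,\limsup_{l\to\infty}\Theta(D,\epsilon_l,\tau_l)=\pi\Big(1-\frac1\kappa\Big).$$
This value is zero exactly when $n_f\ge\min(M-1,3)$.

*Proof:* Part (i) follows from Theorem 2. In (ii), Theorem 1 gives the upper bound, because $\epsilon_0$ does not depend on $\beta$. The lower bound is trivial for $\kappa=1$. Otherwise it follows from Theorem 3(a), applied to all integers $2\le k\le\kappa$ and all rational $\eta>0$. The last assertion follows from (3). ∎

**Remark 2.** Theorem 3 grants the pursuer exact profiles, so neither more training data nor a better switching estimator can overcome it. Its proof also applies to a depth camera with position noise $\epsilon$, and to any continuous causal pose estimate in place of $g_{wc}g_d$. In the situation of part (b), no such observer can guarantee the bound $|\theta_{ee}|<\pi/2$ on the estimation error that Omainska et al. (2022) assume. The sign argument uses the double cover of $SO(3)$, which also underlies the unwinding phenomenon of Bhat and Bernstein (2000).

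**Remark 3.** The constants depend on the sampled profiles, and we do not estimate the field size needed in Theorem 3. Almost sure statements do not cover a prescribed example, such as the Van der Pol profiles of Omainska et al. (2022). Algorithm 1 shows what is attainable, but it may require very fast camera motion, and we do not claim that it is computationally efficient.

## 7. Conclusion

For almost all GP motion profiles and a camera without a speed limit, accurate pursuit under arbitrary switching in every bounded field requires exactly $\min(M-1,3)$ feature points, and at least one. With fewer points, the sustainable orientation error for small noise and large fields is $\pi(1-1/\kappa)$. This loss appears when the image noise exceeds a constant multiple of the dwell time, and it disappears below a smaller constant multiple. The behavior between these two constants and the effect of a camera speed limit remain open.
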